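\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{algpseudocode}
\usepackage{algorithm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lR}{\texttt{R}}
\newcommand{\lS}{\texttt{S}}
\newcommand{\lY}{\texttt{Y}}
\newcommand{\lZ}{\texttt{Z}}

\title{Single Sample Prophet Inequality for Uniform Matroids via Reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A gambler may accept $k$ items with independent nonnegative values, and knows
one sample of each value. Pashkovich and Sayutina proved for $k=2$ that using
the $k$-th largest sample as a threshold, with ties broken at random, secures
half of the prophet's expected gain. Nuti and Westbrook extended this to larger
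$k$. We give a short proof that treats all $k$ at once and rests on one
application of the reflection principle. It gives the pointwise guarantee, and
it allows the arrival order to depend on all samples and realizations.
\end{abstract}

\section{Introduction}

We consider single-sample prophet inequalities (SSPI) for the uniform matroid of
rank $k$. There are $n$ items, and item $i$ has an unknown distribution $X_i$ on
the nonnegative reals. A sample $s_i$ and a realization $r_i$ are drawn from
each $X_i$, all independently. The gambler is shown the samples first. The
realizations then arrive one by one, and the gambler accepts or rejects each of
them irrevocably, accepting at most $k$. The order is chosen by an adversary who
sees all samples and realizations. The prophet takes the $k$ largest
realizations. The \emph{gain} of either player is the sum of the realizations
taken, and a mechanism is \emph{$2$-competitive} if the gambler's expected gain
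is at least half of the prophet's.

As in~\cite{ps}, all comparisons refer to a strict order on the $2n$ values,
obtained by attaching an independent uniform tie-breaker to each of them. The
following mechanism was proposed in~\cite{ps}.

\begin{algorithm}
\caption{Threshold mechanism for the uniform matroid of rank $k$.}\label{alg}
\begin{algorithmic}[1]
\State Let $T$ be the $k$-th largest sample, or let $T=0$ if $n<k$.
\State Accept every arriving realization that exceeds $T$, until $k$ have been
accepted.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every $k\ge 1$, and in particular for $k=2$, Algorithm~\ref{alg} is
$2$-competitive. The guarantee holds pointwise, that is, conditionally on the
unordered pairs $\{s_1,r_1\},\ldots,\{s_n,r_n\}$.
\end{theorem}

The proof has two steps. First, in expectation the prophet gains the sum of
\emph{all} realizations above $T$, plus one correction term. Second, a
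reflection turns each outcome in which a realization above $T$ is lost for lack
of capacity into an outcome in which it is accepted. The reflection is injective
and never produces an outcome that carries the correction term for this
realization. So the gambler's gain pays for the losses and the correction
together.

\subsection{Previous works}

Theorem~\ref{thm:main} is known, and the contribution of this note is its proof.
The case $k=1$ is due to Rubinstein, Wang and Weinberg~\cite{rww}. The case
$k=2$ is the main theorem of Pashkovich and Sayutina~\cite{ps}. They compute the
prophet's probability of taking each value, bound the gambler's probability in
fourteen cases, and compare partial sums. The proof below computes none of these
probabilities, and its only case distinction is whether a value is the larger or
the smaller one of its pair.

The $2$-competitiveness for $k\ge3$ was conjectured in~\cite{ps} and proved by
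Nuti and Westbrook~\cite{nw}. The full text of~\cite{nw} was not available to
us, so we make no step-by-step comparison with their argument.

The factor $2$ has recently been obtained in more general settings by other
mechanisms. Abdi et al.~\cite{abdi} obtain it for all matroids, with a
randomized adaptive mechanism and an arrival order fixed in advance. Chawla and
Dang~\cite{cd} obtain it pointwise for fractional knapsack, with a randomized
threshold due to Nuti, Reiffenh\"auser and Sayutina. Neither result concerns
Algorithm~\ref{alg}.

We borrow several ideas. Fixing the pairs of values and leaving only fair coins
is the approach of~\cite{rww}. The notation for elements and the description of
the worst arrival order follow~\cite{ps}. Exchanging samples with realizations
is a standard device for SSPI, see~\cite{akw,caramanis}. Azar, Kleinberg and
Weinberg~\cite{akw} already read the sorted samples and realizations as a random
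walk, in their analysis of a different mechanism for uniform matroids. The
reflection principle for random walks is classical~\cite[Chapter~III]{feller}.
The proof uses no result from these works.

\subsection{Model}

If $n<k$, the gambler accepts every positive realization and gains as much as
the prophet. So we assume $n\ge k$.

Fix the unordered pairs $\{s_i,r_i\}$, and list their values in decreasing order
as $w_1,\ldots,w_{2n}$. We call the indices $1,\ldots,2n$ \emph{elements}. The
words ``before'' and ``after'' refer to this list, never to the arrival order.
The two elements of one item are \emph{partners}. The earlier one is a
\emph{\lY-element} and the later one is a \emph{\lZ-element}.

An \emph{assignment} labels one element of each item \lS{} (sample) and its
partner \lR{} (realization). All $2^n$ assignments are equally likely, and this
is the only randomness left. To \emph{swap} an item is to exchange its two
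labels.

Let $\tau$ be the $k$-th \lS-element in the list, so that $T=w_\tau$. Let
$v_1,\ldots,v_n$ be the realizations in decreasing order. Those above the
threshold are $v_1,\ldots,v_N$, where
\[
N=\tau-k .
\]
For $h=1,\ldots,n$ we define three events:
\begin{align*}
A_h&=\{h\le N<h+k\},\\
B_h&=\{N\ge h+k\},\\
C_h&=\{N=h\text{ and $\tau$ is a \lZ-element}\}\subseteq A_h .
\end{align*}
If the realizations arrive in increasing order, then $v_h$ is \emph{accepted}
on $A_h$ and \emph{blocked} by $k$ smaller realizations on $B_h$. The event
$C_h$ accounts for the \emph{correction}. For an event $F$ we write
$\mu_h(F)=\E[v_h\one_F]$.

\subsection{Bad Example}

The following example, which is not needed for the proof, shows that the factor
$2$ is tight for Algorithm~\ref{alg} for every $k$. Let $X_1,\ldots,X_k$ be
uniform on $[0,\varepsilon]$. Let item $k+1$ arrive last, with value
$1/\varepsilon$ with probability $\varepsilon$ and value $0$ otherwise. The
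prophet's expected gain is at least $1$. With probability $(1-\varepsilon)/2$,
independently of $r_{k+1}$, we have $s_{k+1}=0$ and
$\min_{i\le k}r_i>\min_{i\le k}s_i$, in which case the gambler accepts the first
$k$ items. Hence the gambler's expected gain is at most
$k\varepsilon+(1+\varepsilon)/2$, which tends to $1/2$ as $\varepsilon\to0$.

\subsection{Expected Gain of Prophet}

\begin{lemma}\label{lm:prophet}
The expected gain of the prophet is at most
\[
\sum_{h=1}^n\bigl(\mu_h(A_h)+\mu_h(B_h)+\mu_h(C_h)\bigr).
\]
\end{lemma}

\begin{proof}
Swapping all items exchanges the $k$ largest realizations with the $k$ largest
samples. So the prophet takes element $j$ with probability
$p_j=\Pr[j\text{ is \lS},\ j\le\tau]$.

If $j$ is a \lY-element, its label is independent of the labels before it, and
these decide whether $j\le\tau$. As $\tau$ is never labeled \lR, we get
\[
p_j=\Pr[j\text{ is \lR},\ j<\tau].
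\]
If $j$ is a \lZ-element, swapping its item preserves the number of \lS-elements
among $1,\ldots,j$, and hence preserves the event $j<\tau$. So
\[
p_j=\Pr[j\text{ is \lR},\ j<\tau]+\Pr[j=\tau].
\]
Multiplying by $w_j$ and summing, we find that the prophet's expected gain is
\[
\E[v_1+\cdots+v_N]+\E\bigl[T\cdot\one_{\{\tau\text{ is a \lZ-element}\}}\bigr].
\]
The first term equals $\sum_h(\mu_h(A_h)+\mu_h(B_h))$. If $\tau$ is a
\lZ-element, its partner is an \lR-element before it, so $N\ge1$ and $T\le v_N$.
Hence the second term is at most $\sum_h\mu_h(C_h)$.
\end{proof}

\subsection{Expected Gain of Gambler}

In every arrival order the gambler accepts $\min(N,k)$ of the realizations
$v_1,\ldots,v_N$. At worst these are the smallest ones, namely the $v_h$ with
$h\le N<h+k$. So the expected gain of the gambler is at least
\begin{equation}\label{eq:gambler}
\sum_{h=1}^n\mu_h(A_h).
\end{equation}

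\begin{lemma}\label{lm:gambler}
For every $h=1,\ldots,n$ we have $\mu_h(B_h)+\mu_h(C_h)\le\mu_h(A_h)$.
\end{lemma}

\begin{proof}
Since $C_h\subseteq A_h$ and $v_h\ge0$, it suffices to give an injection from
$B_h$ to $A_h\setminus C_h$ that preserves $v_h$. Put $m=h+2k-1$, so that
$B_h=\{\tau>m\}$. We may assume $m<2n$, as otherwise $B_h$ is empty.

Define the \emph{excess} of a set of elements as its number of \lR-elements
minus its number of \lS-elements. We have $\tau>m$ exactly when $\{1,\ldots,m\}$
contains at most $k-1$ \lS-elements, that is, when its excess is greater than
$h$. Two partners inside this set cancel each other. So let $U$ be the set of
elements $j\le m$ whose partner comes after $m$. The set $U$ does not depend on
the assignment, and
\begin{equation}\label{eq:blocked}
B_h=\{\text{the excess of $U$ is greater than $h$}\}.
\end{equation}

Take an assignment in $B_h$. Let $u$ be the $h$-th \lR-element of $U$, which
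exists by~\eqref{eq:blocked}. The map is the following reflection:
\begin{center}
\emph{swap the item of every element of $U$ that comes after $u$.}
\end{center}
The partners of these elements come after $m$, so no label among $1,\ldots,u$
changes. In particular, $u$ is still the $h$-th \lR-element of $U$, and applying
the same rule again restores the assignment. Thus the map is injective. Write
$\tau'$ and $N'$ for the values of $\tau$ and $N$ after the reflection.

\emph{The value $v_h$ is preserved, and $N'\ge h$.} The unchanged elements
$1,\ldots,u$ include at least $h$ \lR-elements, so $v_h$ is preserved. They
include at most $k-1$ \lS-elements, because $u\le m<\tau$. Hence $\tau'>u$ and
$N'\ge h$.

\emph{The new assignment is in $A_h$.} The part of $U$ up to and including $u$
has excess at most $h$. By~\eqref{eq:blocked}, the rest of $U$ had positive
excess before the reflection, so it has negative excess afterwards. Thus $U$ now
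has excess less than $h$, and~\eqref{eq:blocked} gives $N'<h+k$.

\emph{The new assignment is not in $C_h$.} Suppose that $N'=h$. Then the
\lR-elements before $\tau'$ are exactly the first $h$ \lR-elements of $U$. Their
partners come after $m$, whereas $\tau'=h+k\le m$. So the partner of $\tau'$,
which is an \lR-element, is not before $\tau'$. That is, $\tau'$ is a
\lY-element.
\end{proof}

\subsection{Putting Everything Together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix the unordered pairs. By Lemmas~\ref{lm:prophet} and~\ref{lm:gambler}, the
expected gain of the prophet is at most
\[
\sum_{h=1}^n\bigl(\mu_h(A_h)+\mu_h(B_h)+\mu_h(C_h)\bigr)
\le 2\sum_{h=1}^n\mu_h(A_h).
\]
By~\eqref{eq:gambler}, this is at most twice the expected gain of the gambler.
This proves the pointwise guarantee, and averaging over the pairs shows that
Algorithm~\ref{alg} is $2$-competitive.
\end{proof}

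\end{document}
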